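\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Convergence and Global Optimality\\
for m-Sparse Sharpe Ratio Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sharpe ratio measures the expected return of a portfolio per unit of risk. Lin, Lai and Li gave a Proximal Gradient Algorithm (PGA) for maximizing it over long-only portfolios with at most $m$ assets. Using the Kurdyka--{\L}ojasiewicz property, they showed that PGA converges, and they gave checkable conditions under which the limit is globally optimal. We give a short, self-contained proof of these results. Each step of PGA applies one of finitely many affine contractions. One contraction inequality, combined with a finiteness argument of Cartis and Thompson, then yields convergence and its rate together. The optimality statements follow by expanding a quadratic at the limit and comparing portfolios at equal risk. No hypothesis is added, and the rates $O(1/\sqrt{k})$ and $O(1/k)$ improve to geometric rates.
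\end{abstract}

\section{Introduction}

The Sharpe ratio (SR) \cite{sharpe} ranks portfolios by the return they earn per unit of risk. Let $p\in\R^N$ be the vector of expected excess returns of $N$ assets, and let $Q$ be a positive definite estimate of their covariance matrix. The SR of a portfolio $w\neq0$ is
\begin{equation}\label{eq:S}
S(w):=\frac{p^\top w}{\sqrt{w^\top Qw}}.
\end{equation}

If an investor may hold at most $m$ assets, the set of feasible portfolios is in general nonconvex. Lin, Lai and Li \cite{LLL} reduce the maximization of $S$ in this setting to an $m$-sparse quadratic program, to which they apply a Proximal Gradient Algorithm (PGA). Their main result is stated in three parts \cite[Theorems 5--7]{LLL}. PGA converges from every starting point, at specified rates. The limiting portfolio is locally optimal. It is globally optimal if it holds fewer than $m$ assets, or if the gradient at the limit satisfies an explicit bound.

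The proof in \cite{LLL} passes through 21 further numbered statements, among them a general convergence theorem for functions with the Kurdyka--{\L}ojasiewicz (KL) property. We prove all three parts from two lemmas of a few lines each, using only linear algebra and calculus. The simplification comes from three changes.

\begin{enumerate}
\item[1)] Convergence and its rate are proved by the same inequality, \eqref{eq:contract}. We do not extract a subsequence, identify the limiting support, or analyze the rate separately.
\item[2)] The only structural information we need about the sparse projection comes from moving a single coordinate. It serves for both the iterates and their limit, so continuity and uniqueness of the projection play no role.
\item[3)] Local, restricted and global optimality are all read from one lower bound, \eqref{eq:growth}. They pass to the SR by scaling competing portfolios to the same risk.
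\end{enumerate}

The shorter proof also gives slightly more than \cite{LLL}: $(i)$ the rates are geometric; $(ii)$ ties in the projection may be broken arbitrarily at every step; $(iii)$ the gradient bound for global optimality need not be strict.

\section{Related Works and Existing Problems}

We describe the original proof and the closest elementary arguments, and indicate what we take from each.

\subsection{Sharpe Ratio Optimization}\label{sec:original}

Without a sparsity constraint, Pang \cite{pang} reduces SR maximization to a linear complementarity problem. The $m$-sparse model, its quadratic reformulation, and the optimality criteria proved below are due to Lin, Lai and Li \cite{LLL}. To prove convergence, they verify sufficient decrease, a subgradient bound, boundedness and semi-algebraicity, and then invoke \cite[Theorem 2.9]{ABS}. A second argument, based on a telescoping sum, gives the rates. Optimality is obtained from a fixed-point characterization and an equivalence theorem for the two models.

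Their passage to the fixed-point equation uses continuity of the projection at feasible points \cite[Proposition 23]{LLL}. However, the point at which it is applied need not be feasible, as the example in Section \ref{sec:example} shows. We take the limit in the inequality that defines a nearest point, which avoids this issue.

\subsection{Iterative Hard Thresholding}

PGA is a nonnegative version of iterative hard thresholding \cite{BD}, for which proofs without the KL property are known. For sparse least squares, Beck and Eldar \cite{BE} show that the iterates are bounded, that their accumulation points lie in a finite set, and that there is only one such point. Pan, Xiu and Zhou \cite{PXZ} treat the nonnegative case with a line search, describing stationary points through their ordered entries. Linear convergence for a nonnegative method with a line search is studied in \cite{PZXQ}.

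The closest argument to ours is that of Cartis and Thompson \cite[Lemma 3.5]{CT}. They compare each iterate with the least squares solution on its support. These solutions form a finite set and their successive differences tend to zero, so they are eventually constant. We use this finiteness argument. Their lemma proves convergence for the problem without a sign constraint, and a rate requires a further argument.

Contractions have been used for that further argument. Fornasier and Ward \cite[Theorem 3.5]{FW} apply one to a related thresholding scheme after showing that its index sets stabilize. Alcantara and Lee \cite[Theorem 2.1]{AL} obtain subspace identification and a linear rate when the projected gradient map is single-valued at an accumulation point. For general finite unions of paracontractions, Tam \cite{tam} proves local convergence. Zaslavski \cite{zas} proves global convergence when the maps have a common fixed point, which ours need not have.

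The shortest proof that we can assemble from these works therefore has separate stages for convergence, stationarity, identification and the rate, followed by the optimality and equivalence theorems of \cite{LLL}. We apply the contraction \emph{before} anything is known to converge or stabilize. It supplies the estimate that the finiteness argument needs, and the same inequality is then the rate, so the identification and rate stages disappear.

The remaining devices are standard. The descent estimate and the variation of one coordinate appear in \cite[Lemma 2.4 and Theorem 2.1]{BE}. Counting entering indices against leaving ones is common in the analysis of hard thresholding, as in \cite{JTK}. Comparison at equal risk is a classical interpretation of the SR \cite{MM}.

\section{Elementary Analysis of PGA for m-Sparse Sharpe Ratio Maximization}

This section states the model, the algorithm and the results. Complete proofs are in the Appendix.

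\subsection{The m-Sparse Model}

Fix integers $1\le m\le N$, a vector $p\in\R^N$, a number $\epsilon>0$ and a symmetric matrix $Q\succeq\epsilon I$. This includes the setting of \cite{LLL}, where $Q$ is the sample covariance matrix plus $\epsilon I$ and is denoted by $Q_\epsilon$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|v\|_0:=|\supp v|$. Inequalities between vectors are componentwise. Define the closed sets
\[
\Omega:=\{v\in\R^N:\ v\ge0,\ \|v\|_0\le m\},\qquad
\Omega_1:=\{w\in\Omega:\ \one^\top w=1\}.
\]
The $m$-sparse SR maximization model is
\begin{equation}\label{mod:SR}
\max_{w\in\Omega_1}S(w),
\end{equation}
and the associated quadratic model is
\begin{equation}\label{mod:QP}
\min_{v\in\Omega}f(v),\qquad f(v):=\tfrac12v^\top Qv-p^\top v.
\end{equation}
The following lemma carries optimality from $f$ to $S$. It is proved in Appendix \ref{app:risk}.

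\begin{lemma}\label{lem:risk}
Let $C\subseteq\Omega$ be closed under multiplication by positive scalars. If $v\neq0$ minimizes $f$ over $C$, then $v/(\one^\top v)$ maximizes $S$ over $C\cap\Omega_1$.
\end{lemma}

\subsection{Proximal Gradient Algorithm}

Let $P(y)$ be the set of points of $\Omega$ nearest to $y$. This is the proximity operator of the indicator function of $\Omega$. Given $v^{(0)}\in\R^N$ and a step size $\alpha>0$, PGA chooses
\begin{equation}\label{eq:PGA}
v^{(k+1)}\in P(y^{(k)}),\qquad y^{(k)}:=v^{(k)}-\alpha\nabla f(v^{(k)}),
\end{equation}
where $\nabla f(v)=Qv-p$. The corresponding portfolio is $w^{(k)}:=v^{(k)}/(\one^\top v^{(k)})$, with $w^{(k)}:=0$ if the denominator vanishes.

We allow any choice in \eqref{eq:PGA}. The rule in \cite{LLL} keeps the $m$ largest positive entries of $y$, or all of them if there are fewer, and sets the others to zero. This is one such choice: the squared distance from $y$ to the nonnegative vectors supported in a set $A$ is $\|y\|^2-\sum_{i\in A}\max\{y_i,0\}^2$, and the rule attains the least such value over $|A|\le m$.

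We need only the following property of nearest points, proved in Appendix \ref{app:proj}.

\begin{lemma}\label{lem:proj}
Let $h\in P(y)$. Then $h_i=y_i$ for every $i\in\supp h$. If $\|h\|_0<m$, then also $h\ge y$.
\end{lemma}

\subsection{Convergence and Optimality of PGA}

As in \cite{LLL}, the statements about portfolios assume that a positive expected return is available:
\begin{equation}\label{eq:positive}
p^\top\tilde w>0\quad\text{for some }\tilde w\in\Omega.
\end{equation}
Our first theorem contains \cite[Theorem 5]{LLL}, because a geometric rate implies both $O(1/k)$ and $O(1/\sqrt k)$. It is proved in Appendix \ref{app:conv}.

\begin{theorem}\label{thm:conv}
Let $0<\alpha<1/\|Q\|$ and $q:=1-\alpha\epsilon\in(0,1)$. Every sequence satisfying \eqref{eq:PGA}, from any $v^{(0)}\in\R^N$, has the following properties.
\begin{itemize}
\item[$(i)$] It converges to a locally optimal solution $v^*\in\Omega$ of model \eqref{mod:QP}, and
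\[
\|v^{(k)}-v^*\|=O(q^k),\qquad |f(v^{(k)})-f(v^*)|=O(q^k).
\]
\item[$(ii)$] If \eqref{eq:positive} holds, then the nonnegative vector $v^*$ is nonzero.
\item[$(iii)$] If \eqref{eq:positive} holds and $w^*:=v^*/(\one^\top v^*)$, then
\[
\|w^{(k)}-w^*\|=O(q^k),\qquad |S(w^{(k)})-S(w^*)|=O(q^k).
\]
\end{itemize}
\end{theorem}

To describe the quality of the limit, put
\[
J:=\supp v^*,\qquad g:=\nabla f(v^*),\qquad
\hat\Omega:=\{u\in\Omega:\ \supp u\subseteq J\}.
\]
The next theorem is proved in Appendix \ref{app:opt}.

\begin{theorem}\label{thm:opt}
In the setting of Theorem \ref{thm:conv}, assume \eqref{eq:positive}.
\begin{itemize}
\item[$(i)$] The vector $v^*$ is the unique minimizer of $f$ over $\hat\Omega$, and $w^*$ maximizes $S$ over $\hat\Omega\cap\Omega_1$.
\item[$(ii)$] If $|J|=m$, then $w^*$ is locally optimal for model \eqref{mod:SR}.
\item[$(iii)$] The portfolio $w^*$ is globally optimal for model \eqref{mod:SR} if $|J|<m$, or if
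\begin{equation}\label{eq:cert}
|J|=m\quad\text{and}\quad g_i\ge-\epsilon\min_{j\in J}v_j^*\ \text{ for all }i\notin J.
\end{equation}
\end{itemize}
\end{theorem}

Items $(i)$ and $(ii)$ give \cite[Theorem 6]{LLL}. Item $(iii)$ gives \cite[Theorem 7]{LLL}, where the inequality in \eqref{eq:cert} is strict. Those theorems assume $p^\top\tilde w>0$ for some $\tilde w$ in $\hat\Omega$ or in $\Omega_1$, respectively, and either assumption implies \eqref{eq:positive}.

\section{An Example}\label{sec:example}

Two assets suffice to show that the rate for $v^{(k)}$ and the constant in \eqref{eq:cert} cannot be improved in general. Take $N=2$, $m=1$, $Q=I$, $\epsilon=1$, $0<\alpha<1$ and $p=(1,c)^\top$ with $0<c<1/\alpha$. Starting from $v^{(0)}=(2,0)^\top$, induction gives
\[
v^{(k)}=(1+q^k,\,0)^\top,\qquad y^{(k)}=(1+q^{k+1},\,\alpha c)^\top.
\]
Thus $v^*=w^*=(1,0)^\top$ and $\|v^{(k)}-v^*\|=q^k$. The two feasible portfolios have Sharpe ratios $1$ and $c$, so $w^*$ is globally optimal exactly when $c\le1$. Since $g=(0,-c)^\top$, this is exactly condition \eqref{eq:cert}. Note also that $\lim y^{(k)}=(1,\alpha c)^\top$ lies outside $\Omega$, as mentioned in Section \ref{sec:original}.

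\section{Concluding Remarks}

The guarantees of \cite{LLL} follow from a few elementary facts. The steps of PGA tend to zero, and each applies one of finitely many contractions, which forces geometric convergence. At the limit, one lower bound for the quadratic objective gives every optimality statement, and scaling to equal risk transfers these statements to the SR.

As in \cite{LLL}, the rates are asymptotic and their constants may depend on the sequence. The proof does not bound the number of iterations before geometric decay begins. Global optimality remains conditional, and the case $c>1$ of the example shows that some condition is necessary.

\begin{thebibliography}{99}

\bibitem{AL}
J.~H. Alcantara and C.-p. Lee.
Accelerated projected gradient algorithms for sparsity constrained optimization problems.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2211.02271.

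\bibitem{ABS}
H.~Attouch, J.~Bolte, and B.~F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods.
\emph{Mathematical Programming}, 137:91--129, 2013.

\bibitem{BE}
A.~Beck and Y.~C. Eldar.
Sparsity constrained nonlinear optimization: optimality conditions and algorithms.
\emph{SIAM Journal on Optimization}, 23(3):1480--1509, 2013. Numbering as in arXiv:1203.4580.

\bibitem{BD}
T.~Blumensath and M.~E. Davies.
Iterative thresholding for sparse approximations.
\emph{Journal of Fourier Analysis and Applications}, 14:629--654, 2008.

\bibitem{CT}
C.~Cartis and A.~Thompson.
A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing.
\emph{IEEE Transactions on Information Theory}, 61(4):2019--2042, 2015. Numbering as in arXiv:1309.5406.

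\bibitem{FW}
M.~Fornasier and R.~Ward.
Iterative thresholding meets free discontinuity problems.
\emph{Foundations of Computational Mathematics}, 10:527--567, 2010. Numbering as in arXiv:0901.2605.

\bibitem{JTK}
P.~Jain, A.~Tewari, and P.~Kar.
On iterative hard thresholding methods for high-dimensional M-estimation.
In \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1410.5137.

\bibitem{LLL}
Y.~Lin, Z.-R. Lai, and C.~Li.
A globally optimal portfolio for m-sparse Sharpe ratio maximization.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2410.21100.

\bibitem{MM}
F.~Modigliani and L.~Modigliani.
Risk-adjusted performance.
\emph{Journal of Portfolio Management}, 23(2):45--54, 1997.

\bibitem{PXZ}
L.~Pan, N.~Xiu, and S.~Zhou.
Gradient support projection algorithm for affine feasibility problem with sparsity and nonnegativity.
arXiv:1406.7178, 2014.

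\bibitem{PZXQ}
L.~Pan, S.~Zhou, N.~Xiu, and H.-D. Qi.
A convergent iterative hard thresholding for nonnegative sparsity optimization.
\emph{Pacific Journal of Optimization}, 13(2):325--353, 2017.

\bibitem{pang}
J.-S. Pang.
A parametric linear complementarity technique for optimal portfolio selection with a risk-free asset.
\emph{Operations Research}, 28(4):927--941, 1980.

\bibitem{sharpe}
W.~F. Sharpe.
Mutual fund performance.
\emph{Journal of Business}, 39(1):119--138, 1966.

\bibitem{tam}
M.~K. Tam.
Algorithms based on unions of nonexpansive maps.
\emph{Optimization Letters}, 12:1019--1027, 2018.

\bibitem{zas}
A.~J. Zaslavski.
Global convergence of algorithms based on unions of nonexpansive maps.
arXiv:2304.09537, 2023.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:risk}}\label{app:risk}

Given $w\in C\cap\Omega_1$, let $u\in C$ be the positive multiple of $w$ with $u^\top Qu=v^\top Qv$. Then $f(v)\le f(u)$ reads $p^\top v\ge p^\top u$, so $S(v)\ge S(u)$. The claim follows because $S$ is unchanged by positive scaling and $v/(\one^\top v)\in C\cap\Omega_1$. \qed

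\subsection{Proof of Lemma \ref{lem:proj}}\label{app:proj}

Let $e_i$ be the $i$-th unit vector. Whenever $h+te_i\in\Omega$, we have
\[
0\le\|h+te_i-y\|^2-\|h-y\|^2=2t(h_i-y_i)+t^2.
\]
If $h_i>0$, this applies to all small $t$ of either sign, so $h_i=y_i$. If $\|h\|_0<m$, it applies to every $i$ and all $t>0$, so $h_i\ge y_i$. \qed

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\emph{The steps tend to zero.}
Put $d^{(k)}:=v^{(k+1)}-v^{(k)}$. For $k\ge1$ we have $v^{(k)}\in\Omega$, so $\|v^{(k+1)}-y^{(k)}\|\le\|v^{(k)}-y^{(k)}\|$. Squaring gives $\nabla f(v^{(k)})^\top d^{(k)}\le-\|d^{(k)}\|^2/(2\alpha)$, and therefore
\[
f(v^{(k+1)})-f(v^{(k)})
=\nabla f(v^{(k)})^\top d^{(k)}+\tfrac12(d^{(k)})^\top Qd^{(k)}
\le-\tfrac12\bigl(\tfrac1\alpha-\|Q\|\bigr)\|d^{(k)}\|^2.
\]
Since $f$ is bounded below and $1/\alpha>\|Q\|$, it follows that $d^{(k)}\to0$.

\medskip\noindent
\emph{Convergence and its rate.}
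The symmetric matrix $B:=I-\alpha Q$ has its eigenvalues in $(0,q]$. Let $D_k$ be the diagonal matrix with ones on $\supp v^{(k+1)}$ and zeros elsewhere. By Lemma \ref{lem:proj},
\[
v^{(k+1)}=D_ky^{(k)}=D_k(Bv^{(k)}+\alpha p).
\]
As $\|D_kB\|\le q<1$, the linear equation $z=D_k(Bz+\alpha p)$ has a unique solution $z^{(k)}\in\R^N$. Subtracting the two equations gives
\begin{equation}\label{eq:contract}
\|v^{(k+1)}-z^{(k)}\|\le q\,\|v^{(k)}-z^{(k)}\|.
\end{equation}
By the triangle inequality, $(1-q)\|v^{(k)}-z^{(k)}\|\le\|d^{(k)}\|\to0$. Thus $v^{(k+1)}-z^{(k+1)}$ and $v^{(k+1)}-z^{(k)}$ both tend to zero, and so does $z^{(k+1)}-z^{(k)}$. But $z^{(k)}$ is determined by $D_k$, so it takes only finitely many values. Hence it equals a fixed vector $v^*$ for all large $k$. Now \eqref{eq:contract} gives $\|v^{(k)}-v^*\|=O(q^k)$.

\medskip\noindent
\emph{The limit.}
Since $\Omega$ is closed, $v^*\in\Omega$. Write $J=\supp v^*$ and $g=\nabla f(v^*)$. For each $u\in\Omega$, let $k\to\infty$ in $\|v^{(k+1)}-y^{(k)}\|\le\|u-y^{(k)}\|$. This shows that $v^*\in P(v^*-\alpha g)$, so Lemma \ref{lem:proj} gives
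\begin{equation}\label{eq:signs}
g_i=0\ \text{ for }i\in J,\qquad\text{and}\qquad g\ge0\ \text{ if }|J|<m.
\end{equation}
Expanding $f$ at $v^*$ and using $Q\succeq\epsilon I$, we obtain for every $u\in\R^N$
\begin{equation}\label{eq:growth}
f(u)-f(v^*)\ \ge\ \sum_{i\notin J}g_iu_i+\frac\epsilon2\|u-v^*\|^2.
\end{equation}
If $|J|<m$, the sum is nonnegative for all $u\in\Omega$. If $|J|=m$, every $u\in\Omega$ close enough to $v^*$ is positive on $J$, hence zero outside $J$, and the sum vanishes. In both cases $v^*$ is locally optimal. The rate for $f(v^{(k)})$ follows because $f$ is Lipschitz near $v^*$. This proves $(i)$.

\medskip\noindent
\emph{The portfolios.}
If $v^*=0$, then \eqref{eq:signs} gives $-p=g\ge0$, contrary to \eqref{eq:positive}. This proves $(ii)$. Consequently $\one^\top v^*>0$, so the maps $v\mapsto v/(\one^\top v)$ and $v\mapsto S\bigl(v/(\one^\top v)\bigr)$ are smooth, and hence Lipschitz, near $v^*$. Thus $(iii)$ follows from $(i)$. \qed

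\subsection{Proof of Theorem \ref{thm:opt}}\label{app:opt}

$(i)$ For $u\in\hat\Omega$ the sum in \eqref{eq:growth} vanishes, so $v^*$ is the unique minimizer of $f$ over $\hat\Omega$. Apply Lemma \ref{lem:risk} with $C=\hat\Omega$.

\medskip\noindent
$(ii)$ If $|J|=m$, every $w\in\Omega_1$ close enough to $w^*$ has support $J$. Hence $S(w)\le S(w^*)$ by $(i)$.

\medskip\noindent
$(iii)$ By Lemma \ref{lem:risk} with $C=\Omega$, it suffices to show that $f(u)\ge f(v^*)$ for all $u\in\Omega$. If $|J|<m$, this follows from \eqref{eq:signs} and \eqref{eq:growth}. Under \eqref{eq:cert}, put $\delta:=\min_{j\in J}v_j^*$ and $A:=(\supp u)\setminus J$. Since $\|u\|_0\le m=|J|$, the vector $u$ vanishes on at least $|A|$ indices of $J$, and each of them contributes at least $\delta^2$ to $\|u-v^*\|^2$. Therefore
\[
\|u-v^*\|^2\ge\sum_{i\in A}(u_i^2+\delta^2)\ge2\delta\sum_{i\in A}u_i,
\]
and \eqref{eq:growth} gives $f(u)-f(v^*)\ge\sum_{i\in A}(g_i+\epsilon\delta)u_i\ge0$. \qed

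\end{document}
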